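# SPECIAL FUNCTIONS NEEDED FOR FITTING MIXED GRAPHICAL MODELS: LOWER BOUNDS ON THE NUMBER OF ARGUMENTS, EXACT FOR FORESTS

Claude

*Autonomous unpublished manuscript*

An undirected graphical model for discrete and continuous variables has an explicit maximum likelihood estimate when its marked graph is decomposable. We ask how far this extends if a formula may use algebraic functions, derivatives and integrals freely, together with arbitrary analytic functions of $k$ variables. The estimate is algebraic unless two nonadjacent discrete vertices are joined by a path through continuous vertices. If they are, every formula needs $k\ge4$, even on an arbitrarily small open set of data. More generally, an induced tree with discrete leaves and $q\ge1$ continuous inner vertices forces $k\ge 2d+q-1$ in the homogeneous model and $k\ge 3d+q-1$ in the heterogeneous model, where $d$ is the number of free marginal probabilities of the leaves. For forests the largest of these bounds is exact.

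*AMS 2020 subject classifications.* Primary 62H22; secondary 62R01, 12H05.

*Key words and phrases.* CG-distributions, decomposable models, explicit estimates, exponential families, Hilbert's thirteenth problem, marked graphs, superpositions.

## 1. Introduction

This article concerns the limits of explicit estimation in the graphical models of Lauritzen and Wermuth (1989). They showed that decomposable models can be fitted in closed form, and they referred to iteration for the others. Many familiar estimates lie between these extremes. The shape parameter of a gamma distribution, for instance, is found from one special function of one variable. It is natural to hope that some nondecomposable models become explicit once suitable special functions are admitted.

As an illustration, take the smallest nondecomposable graph,
$$I_1\ \bullet\!\!-\!\!\!-\!\!\!-\!\!\overset{\textstyle Y}{\circ}\!\!-\!\!\!-\!\!\!-\!\!\bullet\ I_2 ,$$
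with $I_1,I_2$ binary and $Y$ of constant conditional variance. Let $a,b$ be the observed means of the two indicators, let $r_1,r_2$ be their correlations with $Y$, and put $\sigma^2=a(1-a)b(1-b)$. The fitted correlation $t$ of $I_1$ and $I_2$ solves
$$\log\frac{(ab+\sigma t)\{(1-a)(1-b)+\sigma t\}}{\{a(1-b)-\sigma t\}\{(1-a)b-\sigma t\}}
=\frac{(r_1-tr_2)(r_2-tr_1)}{\sigma(1-t^2)(1-t^2-r_1^2-r_2^2+2tr_1r_2)}. \tag{1.1}$$
The right side is the multiplicative interaction noticed in Section 3 of their paper. The solution is a function of four variables. We shall see that it cannot be assembled from algebraic functions, integrals and analytic functions of three variables, however the latter are chosen.

We call the least sufficient number of variables the *arity* of the model. We show that it is either zero or at least four, bound it below for every marked graph, and determine it for every forest. In the graph above, with $r$ and $r'$ levels, the homogeneous model has arity $2(r+r'-2)$. Thus no stock of analytic functions with a bounded number of arguments suffices even for this graph.

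Earlier negative results concern narrower kinds of formula. In the purely discrete and purely Gaussian cases the estimate is always algebraic, and it is rational exactly for triangulated graphs; see Geiger, Meek and Sturmfels (2006) and Sturmfels and Uhler (2010). The first of these papers also shows that the binary four-cycle cannot be fitted by radicals. Metya (2026) is a recent study of the algebraic degrees. Améndola, Drton and Sturmfels (2016) proved that estimates for Gaussian mixtures are transcendental. Neither insolvability by radicals nor transcendence excludes a special function of one variable. The positive theory for mixed graphs was developed further by Frydenberg and Lauritzen (1989).

Our question is a form of Hilbert's thirteenth problem. The convention that algebraic functions are free goes back to Ostrowski (1920). Some regularity must be imposed, since continuous functions of one variable and addition represent every continuous function on a cube [Kolmogorov (1957)]. The differential algebra we use is that of Ax (1971) and Rosenlicht (1976); Rosenlicht (1969) used related arguments to show that certain transcendental equations cannot be solved by quadratures.

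Section 2 gives the definitions. In Section 3 an offset is added to the discrete interactions, and a formula of arity $k$ is seen to force the response to the offset to depend on at most $k$ features of the data. Section 4 counts these features for trees, and Section 5 contains the main results. The differential algebra is deferred to the Appendix.

## 2. Models and formulas

Let $\mathcal G$ be an undirected graph with discrete vertices $\Delta$, each having at least two levels, and continuous vertices $\Gamma$. Let $\mathcal F$ be the linear space spanned by the functions
$$a(i_C),\qquad a(i_C)y_\gamma,\qquad a(i_C)y_\gamma y_\mu \qquad(C\subseteq\Delta),$$
where $C$, $C\cup\{\gamma\}$ and $C\cup\{\gamma,\mu\}$, respectively, are complete. This is the *heterogeneous* case. In the *homogeneous* case only $C=\varnothing$ is allowed in functions of the third kind. The model consists of the densities
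$$\exp\{g(i)+h(i)^{\rm T}y-\tfrac12y^{\rm T}K(i)y\} \tag{2.1}$$
whose logarithm lies in $\mathcal F$. We call such $g,h,K$ *admissible*. We write $p(i)$ for the cell probabilities and $\xi(i)=K(i)^{-1}h(i)$ for the conditional means. Statements apply to both cases unless we distinguish them.

Choose a basis of $\mathcal F$ containing the constant 1, and let $s$ be the vector of sample averages of the other basis functions. The model is a regular exponential family. Its mean value map is therefore an analytic diffeomorphism onto the interior $S$ of the convex support [Barndorff-Nielsen (1978), Chapter 9], and the inverse map is the maximum likelihood estimate. We record the estimate as $\hat z(s)=(p,h,K)$, which is rationally equivalent to the moment characteristics. The relative frequencies are among the variables $s$, so one formula is to serve all sample sizes.

**DEFINITION 2.1.** A *$k$-formula* on a nonempty connected open set $\Omega\subseteq S$ is a finite list of complex-valued analytic functions on $\Omega$, each of which is

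1. a constant, a coordinate of $s$, or a partial derivative of an earlier function;
2. algebraic over the field generated by the earlier functions;
3. a function all of whose first partial derivatives occur earlier; or
4. of the form $F(u_1,\dots,u_k)$, where the $u_j$ occur earlier and $F$ is holomorphic near their joint range.

The *arity* of the model is the least $k$ such that, on some $\Omega$, some $k$-formula contains all coordinates of $\hat z$.

There is no bound on the length of a formula, and a different $F$ may be used at every step. Elementary functions, quadratures and Lambert's function are all available when $k=1$.

A *forbidden tree* is a tree with at least three vertices whose leaves are discrete and whose other vertices are continuous. If $\mathcal H$ is such a tree, with $q$ continuous vertices and with $r_j$ levels at leaf $j$, put $d=\sum_j(r_j-1)$ and
$$D(\mathcal H)=\begin{cases}2d+q-1&\text{in the homogeneous case,}\\ 3d+q-1&\text{in the heterogeneous case.}\end{cases}$$
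This is the dimension of the model for $\mathcal H$, less $2q$ parameters of location and scale. It is always at least 4.

## 3. Offsets

An *offset* is a real function $c(i)$. Adding $c(i)$ to the exponent in (2.1) gives another regular exponential family with the same statistics and the same $S$. Let $z(s,c)=(p,h,K)$ describe its member with mean $s$. This is analytic in $(s,c)$, and $z(s,0)=\hat z(s)$.

Let $\mathcal A$ be the space of admissible functions $g$. A *contrast* is a real vector $m$ such that $m(a):=\sum_im(i)a(i)$ vanishes for all $a\in\mathcal A$. The contrasts have a basis of integer vectors. Put
$$Q_m=\tfrac12\,m(h^{\rm T}K^{-1}h),\qquad U_m=\prod_i\{p(i)^2\det K(i)\}^{m(i)}.$$
Integrating out $y$ gives
$$m(c)=\tfrac12\log U_m-Q_m. \tag{3.1}$$
In the introductory example, (3.1) with $c=0$ is (1.1). We regard $Q_m$ as a function of $(s,c)$ and write $\partial_e$ for differentiation with respect to $c$ in the direction $e$.

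**PROPOSITION 3.1.** *Let $T\ne0$ be a linear space of offsets with $T\cap\mathcal A=0$. Suppose that every contrast $m$ with $Q_m(\cdot,0)\equiv0$ annihilates $T$. If the arity is at most $k$, there is a linear space $\Lambda$ of contrasts with the following properties.*

(a) *$\Lambda$ does not annihilate $T$.*

(b) *If $e\in T$ is annihilated by $\Lambda$, then $\partial_e^2Q_m=0$ on $S\times T$ for all $m\in\Lambda$.*

(c) *At each $s\in S$, the variations $\delta s$ for which $\delta Q_m(s,c)$ is independent of $c\in T$ for all $m\in\Lambda$ form a subspace of codimension at most $k$.*

The proof is in the Appendix. Although the formula is given only on a small set, the conclusions hold throughout $S$. We may therefore test them at convenient data.

**LEMMA 3.2.** *Let $\mathcal H$ be an induced subgraph, and let $T$ consist of functions of its discrete variables. If $\Lambda$ satisfies (a)–(c) for $\mathcal G$, then the $\mathcal H$-margins of its elements satisfy (a)–(c) for $\mathcal H$.*

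**PROOF.** Take the fit for $\mathcal H$ with data $s'$ and offset $c\in T$. Adjoin the other variables independently, the discrete ones uniform and the continuous ones standard normal. The result belongs to the family for $\mathcal G$ with offset $c$.

Since $\mathcal H$ is induced, averaging a function in $\mathcal F$ over the adjoined variables gives a statistic of the model for $\mathcal H$. The mean of the product distribution is thus an affine function $s(s')$ that does not involve $c$. Hence the product is the fit at $(s(s'),c)$, and $Q_m(s(s'),c)=Q_{\bar m}(s',c)$, where $\bar m$ is the margin of $m$. Finally, $\bar m$ is a contrast for $\mathcal H$ and agrees with $m$ on $T$. □

## 4. Forbidden trees under weak association

Throughout this section the graph is a forbidden tree $\mathcal H$, and $\gamma(j)$ is the neighbour of leaf $j$. The space $\mathcal A$ consists of the additive functions. Let $V_j$ be the space of functions of $i_j$ modulo constants, and put $V=\bigoplus_jV_j$. Let $T$ be a complement of $\mathcal A$ in the span of the functions of two leaves, so that $T\cong\bigoplus_{j<l}V_j\otimes V_l$.

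**PROPOSITION 4.1.** *If $\Lambda$ satisfies (a)–(c) for this $T$, then $k\ge D(\mathcal H)$.*

The proof occupies the rest of the section.

When margins $\pi_j$ are given, we represent $a=(a_j)\in V$ by centred functions and identify $V$ with its dual through the inner product $\langle a,b\rangle=\sum_jE(a_jb_j)$. Inside expectations and contrasts, $a$ stands for $\sum_ja_j(i_j)$. The bold letter $\mathbf a$ stands for the $\mathbb R^\Gamma$-valued function obtained by placing each $a_j(i_j)$ in coordinate $\gamma(j)$ and summing.

The admissible $h$ are then the functions $\mathbf a+\text{const}$. The admissible $K$ are constant matrices supported on the diagonal and the edges, plus a term $\operatorname{diag}\mathbf a$ in the heterogeneous case.

We consider data with margins $\pi$ and
$$\begin{gathered}EY_\gamma=0,\qquad EY_\gamma^2=1,\qquad EY_\gamma Y_\mu=\rho_\nu\in(0,1)\quad\text{for edges }\nu=\{\gamma,\mu\},\\
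\operatorname{cov}(a_j,Y_{\gamma(j)})=\varepsilon u(a_j),\qquad \operatorname{cov}(a_j,Y_{\gamma(j)}^2)=w(a_j).\end{gathered}\tag{4.1}$$
Here $u$ and $w$ are linear forms on $V$. In the homogeneous case the last equation is omitted, and $w$ and its variations are read as zero. For $\varepsilon\neq0$, the variations of $(\pi,u,w,\rho)$ give $D(\mathcal H)$ independent variations of $s$.

Let $R_{\gamma\mu}$ be the product of the $\rho_\nu$ along the path from $\gamma$ to $\mu$. At $\varepsilon=0$, $w=0$, the fit is the product of $N(0,R)$ and the table $p$ that has margins $\pi$ and $\log p-c\in\mathcal A$. In particular, (4.1) lies in $S$ for small $\varepsilon$ and $w$.

Reversing the sign of $y$ shows that $p$ and $K$ are even in $\varepsilon$ and that $h=\varepsilon h_1+O(\varepsilon^3)$. Thus $\varepsilon^{-2}Q_m$ is analytic at $\varepsilon=0$. Its value $Q_m^0$ there is determined by
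$$Q_m^0=\tfrac12m(h_1^{\rm T}K^{-1}h_1),\qquad E\{(\mathbf a+\text{const})^{\rm T}K^{-1}h_1\}=u(a)\quad(a\in V), \tag{4.2}$$
with $p$ and $K$ taken at $\varepsilon=0$. At $w=0$, define positive definite operators $C_0,C_1,C_2$ on $V$ by
$$\langle a,C_rb\rangle=\sum_{j,l}(R_{\gamma(j)\gamma(l)})^r\,E(a_jb_l).$$
Then $h_1=\mathbf b$, where $C_1b=u$.

**LEMMA 4.2.** *Every linear form on $T$ is induced by an element of $\Lambda$.*

**PROOF.** Let $e\in T$ be annihilated by $\Lambda$; we must show that $e=0$. Let $m\in\Lambda$. By (b), $Q_m^0$ is affine along the line $c=te$. This remains true as all $\rho_\nu\to1$, and in that limit $Q_m^0=\frac12m(b^2)$ with $C_0b=u$.

For generic $\pi$, the operator $C_0$ is invertible on the whole compact set of nonnegative tables with margins $\pi$. Indeed, singularity means that a nonconstant additive function vanishes on the support, and each of the finitely many such supports confines $\pi$ to a hyperplane. Our affine function is therefore bounded, and its derivative at $t=0$ vanishes.

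We write this derivative without identifying $V$ and $V^*$. Let $M:V\to V^*$ be the symmetric form $m(aa')$, and let $W:V^*\to V$ be the symmetric tensor corresponding to $e$. Both have zero diagonal blocks, neither depends on $\pi$, and $m(e)=\frac12\operatorname{tr}(MW)$. Let $A:V\to V^*$ be the covariance form under the product of the margins. The covariance form has derivative $AWA$ at $t=0$. Consequently
$$b^{\rm T}MWAb=0$$
for all $b$ and, by continuity, for all margins, including degenerate ones.

Concentrate $\pi_j$ on two levels and every other margin on one level. Then $A$ is a positive multiple of $\lambda\lambda^{\rm T}$, where $\lambda\in V_j^*$ is the difference of the evaluations at the two levels. Hence $MW\lambda=0$. Such $\lambda$ span $V^*$, so $MW=0$, and by transposition $WM=0$.

Let $Z\subseteq V^*$ be the sum of the ranges of the forms $M$ arising from $\Lambda$. It is nonzero by (a), and every $W$ annihilated by $\Lambda$ vanishes on $Z$. It follows that, for $\lambda\in Z$ and $\lambda'\in V^*$, the form $\lambda\lambda'^{\rm T}+\lambda'\lambda^{\rm T}$ with its diagonal blocks deleted annihilates all those $W$. It therefore arises from $\Lambda$.

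Choose $\lambda\in Z$ with a nonzero component at some leaf $j$, and take $0\ne\lambda'\in V_l^*$ with $l\ne j$. The form just obtained is $\tilde\lambda\lambda'^{\rm T}+\lambda'\tilde\lambda^{\rm T}$, where $\tilde\lambda\neq0$ is $\lambda$ with its $l$th component removed. Its range contains $\lambda'$. Thus $V_l^*\subseteq Z$ for all $l\ne j$. Repeating the argument from such a leaf $l$ gives $Z=V^*$. Hence $W=0$. □

The limit $Q_m^0$ at $w=0$ sees only the product of the correlations along an unbranched stretch of the tree. The next lemma will separate the factors. A *segment* is a maximal path of edges between continuous vertices whose inner vertices have degree two in $\mathcal H$. For such an edge $\nu=\{\gamma,\mu\}$ put $\kappa_\nu=-K_{\gamma\mu}$, which does not depend on $i$.

**LEMMA 4.3.** *For data (4.1), any offset and any contrast $m$, each of the quantities*
$$\chi=\kappa_\nu^2(1-\rho_\nu^2)-\kappa_\nu\rho_\nu,\qquad G_m=\{2\kappa_\nu(1-\rho_\nu^2)-\rho_\nu\}\frac{\partial Q_m}{\partial\rho_\nu}$$
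*has the same value for all edges $\nu$ of a segment.*

**PROOF.** Let $Y_0$ be an inner vertex, with neighbours $Y_-,Y_+$ and edge quantities $(\rho,\kappa)$ and $(\rho',\kappa')$. Put $r=EY_-Y_+$ and
$$\eta=K_{00}Y_0-\kappa Y_--\kappa'Y_+-h_0 .$$
The coefficients do not depend on $i$. Integration by parts gives $E(\eta\Phi)=E(\partial\Phi/\partial y_0)$ for $\Phi$ polynomial in $y$. Taking $\Phi=1,Y_0,Y_-,Y_+$, we find $h_0=0$ and
$$K_{00}=1+\kappa\rho+\kappa'\rho',\qquad K_{00}\rho=\kappa+\kappa'r,\qquad K_{00}\rho'=\kappa r+\kappa'. \tag{4.3}$$
Eliminating $r$ gives $(1+\kappa\rho+\kappa'\rho')(\kappa\rho-\kappa'\rho')=\kappa^2-\kappa'^2$, which is the assertion about $\chi$.

Define $F\in\mathcal F$ by
$$E(F\Phi)=\sum_im(i)\Phi(i,\xi(i))\qquad(\Phi\in\mathcal F).$$
In particular $EF=0$. A variation of $s$ at fixed $c$ has a score $\Phi\in\mathcal F$, and
$$\delta Q_m=m(\xi^{\rm T}\delta h-\tfrac12\xi^{\rm T}\delta K\,\xi)=E(F\Phi).$$
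Hence the derivatives $\phi=\partial Q_m/\partial\rho$ and $\phi'=\partial Q_m/\partial\rho'$ are the coefficients of $Y_0Y_-$ and $Y_0Y_+$ in $F$. Let $\alpha$ be the coefficient of $Y_0^2$.

The functions $\eta Y_0$ and $\eta(\kappa Y_--\kappa'Y_+)$ belong to $\mathcal F$, because the term in $Y_-Y_+$ cancels. They vanish at $y=\xi(i)$, so they are orthogonal to $F$. Integrating by parts again,
$$2\alpha+\phi\rho+\phi'\rho'=0,\qquad 2\alpha(\kappa\rho-\kappa'\rho')+\phi(\kappa-\kappa'r)+\phi'(\kappa r-\kappa')=0.$$
Eliminating $\alpha$ and using (4.3) gives $\phi\{2\kappa(1-\rho^2)-\rho\}=\phi'\{2\kappa'(1-\rho'^2)-\rho'\}$. □

From now on $w=0$ and the $\rho_\nu$ are distinct. At $\varepsilon=0$ we have $\kappa_\nu=\rho_\nu/(1-\rho_\nu^2)$, so $\chi=O(\varepsilon^2)$. For small $\varepsilon$ the lemma gives
$$\rho_\nu\frac{\partial Q_m}{\partial\rho_\nu}=G_m\{1+4(\rho_\nu^{-2}-1)\chi\}^{-1/2}.$$
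Expand in powers of $\chi$ and invert a Vandermonde matrix. For a segment $\sigma$ with $N$ edges this yields a basis $\delta_{\sigma,0},\dots,\delta_{\sigma,N-1}$ of the variations of its correlations, depending only on those correlations, such that
$$\delta_{\sigma,r}Q_m=G_m\{(-\chi)^r+O(\chi^N)\}. \tag{4.4}$$

Next we vary $(\pi,u,w)$ in (4.2). Since $\delta\log\det K(i)=\operatorname{tr}\{R\,\delta K(i)\}$ is additive, the moment equations at $\varepsilon=0$ give
$$\delta p=p\,\ell,\qquad \delta(K^{-1})=\Xi_v:=R(\operatorname{diag}\mathbf v)R,\qquad\text{where}\quad C_0\ell=\delta\pi,\quad C_2v=\delta w.$$
Define $f\in V$ by $E(\mathbf a^{\rm T}R\mathbf f)=m(\mathbf a^{\rm T}R\mathbf b)$ for all $a$. The same equation holds with a constant vector in place of $\mathbf a$, both sides being zero. Differentiating the second equation of (4.2) and testing it with $\mathbf f$ eliminates $\delta h_1$ from the first:
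$$\delta Q_m^0=\delta u(f)-E(\ell\,\mathbf f^{\rm T}R\mathbf b)-E(\mathbf f^{\rm T}\Xi_v\mathbf b)+\tfrac12m(\mathbf b^{\rm T}\Xi_v\mathbf b). \tag{4.5}$$
For a variation of the correlations, the same calculation gives
$$\delta Q_m^0=\tfrac12m(\mathbf b^{\rm T}\delta R\,\mathbf b)-E(\mathbf f^{\rm T}\delta R\,\mathbf b). \tag{4.6}$$

**PROOF OF PROPOSITION 4.1.** *Step 1: tables with one interaction.* As a basis of each $V_j$, take the standardized indicators of all levels but one. Fix $\pi$ and $u$ generically, so that for basis functions $x,x'$ at different leaves
$$|Ex^3|\ne|Ex'^3|,\qquad |u(x)|\ne|u(x')|.$$

Choose two leaves, called 1 and 2. Let $x_1$ be a basis function at the first, and let $x_2$ be plus or minus a basis function at the second. With $p_0$ the product of the margins, consider
$$p=p_0(1+tx_1x_2).$$
For small real $t$ this table corresponds to an offset in $T$. By Lemma 4.2 we can fix $m\in\Lambda$ agreeing with $p_0x_1x_2$ on $\mathcal A+T$. There are only finitely many choices of the leaves and of $x_1,x_2$.

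Put $\rho=R_{\gamma(1)\gamma(2)}$, $n=(x_1-x_2)/\sqrt2$ and $n_+=(x_1+x_2)/\sqrt2$. The operator $C_r$ has eigenvalue $1-\rho^rt$ on $n$ and $1+\rho^rt$ on $n_+$, and is the identity on their orthogonal complement. Moreover
$$f=-\frac{db}{dt}=\frac{\rho\,u(n_+)}{(1+\rho t)^2}\,n_+-\frac{\rho\,u(n)}{(1-\rho t)^2}\,n .$$
Thus (4.5) is a rational function of $t$. Let $E_1$ denote summation against the signed table with $t=1$. Then
$$E_1(x_1-x_2)^3=-2(Ex_1^3-Ex_2^3),\qquad m\{(x_1-x_2)^3\}=-3(Ex_1^3-Ex_2^3).$$
Hence
$$u(n)\ne0,\qquad E_1(n^3)\ne0,\qquad m(n^3)\ne0. \tag{4.7}$$

*Step 2: the contribution of the segments.* Put
$$\zeta(t)=\rho E(b_1b_2)=\frac{\rho t}{2}\left\{\frac{u(n_+)^2}{(1+\rho t)^2}-\frac{u(n)^2}{(1-\rho t)^2}\right\}.$$
Since $E(b_1b_2)=t\,m(b_1b_2)$ and $f=-db/dt$, expression (4.6) equals $(\delta\rho/\rho)\zeta'(t)$. So $\varepsilon^{-2}G_m$ tends to $\zeta'$ for segments on the path between the two leaves, and to zero for other segments.

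Write $K=R^{-1}+\varepsilon^2K_2+O(\varepsilon^4)$. By (4.1), the matrix $R\,E(\mathbf b\mathbf b^{\rm T}-K_2)\,R$ vanishes on the diagonal and the edges. Pair it with $\partial R^{-1}/\partial\rho_\nu$, which is supported there. This gives
$$(K_2)_\nu=E(b_1b_2)\,\partial\rho/\partial\rho_\nu .$$
For an edge on the path, $\kappa_\nu$ therefore changes by $-\varepsilon^2\zeta/\rho_\nu$ to leading order, and $\varepsilon^{-2}\chi\to-\zeta$. By (4.4),
$$\varepsilon^{-2-2r}\,\delta_{\sigma,r}Q_m\longrightarrow\begin{cases}\zeta^r\zeta'&\text{if $\sigma$ lies on the path,}\\0&\text{otherwise.}\end{cases}$$

*Step 3: a limiting identity.* Suppose that $k<D(\mathcal H)$. By (c), for each small $\varepsilon\neq0$ some nonzero variation of $(\pi,u,w,\rho)$ makes $\delta Q_m$ independent of $c$ for all $m\in\Lambda$. Express it in a fixed basis for $(\pi,u,w)$ together with the variations $\varepsilon^{-2r}\delta_{\sigma,r}$. Normalize the coefficient vector and let $\varepsilon\to0$ along a sequence for which it converges.

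We obtain $\delta\pi,\delta u,\delta w$ and polynomials $P_\sigma$, not all zero, such that for every choice in Step 1
$$\delta u(f)-E(\ell\,\mathbf f^{\rm T}R\mathbf b)-E(\mathbf f^{\rm T}\Xi_v\mathbf b)+\tfrac12m(\mathbf b^{\rm T}\Xi_v\mathbf b)+P(\zeta)\zeta' \tag{4.8}$$
is constant in $t$. Here $P$ is the sum of the $P_\sigma$ along the path. Being a constant rational function, (4.8) has no poles. We derive a contradiction when the $\rho_\nu$ have been fixed sufficiently close to 1.

*Step 4: $\delta\pi=\delta w=0$.* First let $\gamma(1)\ne\gamma(2)$, so that $\rho<1$. Only $\ell$ can be singular at $t=1$, and the coefficient of $(1-t)^{-1}$ in (4.8) is $\delta\pi(n)$ times
$$-E_1(n\,\mathbf f^{\rm T}R\mathbf b).$$
Only $v$ can be singular at $t=\rho^{-2}$, and the coefficient of $(1-\rho^2t)^{-1}$ is $\delta w(n)$ times
$$-E(\mathbf f^{\rm T}\Xi_n\mathbf b)+\tfrac12m(\mathbf b^{\rm T}\Xi_n\mathbf b).$$
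Evaluate each factor at its pole and multiply by $(1-\rho t)^3$. As all $\rho_\nu\to1$, both products tend to $u(n)^2E_1(n^3)$, which is nonzero by (4.7). For correlations close enough to 1 we thus have $\delta\pi(n)=\delta w(n)=0$. The vectors $n$ span $V_1\oplus V_2$, so $\delta\pi$ and $\delta w$ vanish at both leaves.

Now let $\gamma(1)=\gamma(2)$, so that $\rho=1$ and $P=0$. The coefficient of $(1-t)^{-4}$ in (4.8) is
$$(\delta\pi+\delta w)(n)\,u(n)^2E_1(n^3).$$
Hence $\delta\pi+\delta w=0$ on $V_1\oplus V_2$, and $\ell_j+v_j=0$ for $j=1,2$. The contributions of these components to the two expectations in (4.8) then cancel. Components of $\ell$ and $v$ at other leaves contribute nothing, because those leaves are independent of the first two and all components are centred. The coefficient of $(1-t)^{-3}$ is now $\frac12\delta w(n)u(n)^2m(n^3)$. Again $\delta w$ and $\delta\pi$ vanish at both leaves.

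*Step 5: the remaining coefficients.* Expression (4.8) has become $\delta u(f)+P(\zeta)\zeta'$. The function $\zeta$ has a double pole at $t=1/\rho$. If $P\ne0$, the second term has a pole of order at least three there, while the first has order at most two. Hence $P=0$, and then $\delta u(n)=0$. Varying the choices gives $\delta u=0$.

Finally, the $P_\sigma$ sum to zero along the path between any two leaves. Suppress the vertices of degree two in $\mathcal H$. Each edge of the resulting tree contains at most one segment; give it the weight $P_\sigma$, or zero if it contains none. In a tree without vertices of degree two, each edge weight equals $\frac12(L_{jl}+L_{j'l'}-L_{jj'}-L_{ll'})$ for suitable, not necessarily distinct, leaves, where $L$ denotes path sums. So all $P_\sigma=0$, contradicting Step 3. □

## 5. General graphs and forests

We can now prove the main results.

**PROPOSITION 5.1.** *If a marked graph contains an induced forbidden tree $\mathcal H$, the arity of its model is at least $D(\mathcal H)$.*

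**PROOF.** Take $T$ as in Section 4. The leaves of $\mathcal H$ are pairwise nonadjacent in $\mathcal G$, so $T\cap\mathcal A=0$.

The model contains members with $K=R^{-1}$ and $h=\mathbf b$ on $\mathcal H$, for arbitrary functions $b_j$, and with the other continuous variables independent standard normal. For these,
$$Q_m=\sum_{j<l}R_{\gamma(j)\gamma(l)}\,m(b_jb_l).$$
Hence $Q_m(\cdot,0)\equiv0$ implies that $m$ annihilates $T$. Now apply Proposition 3.1, Lemma 3.2 and Proposition 4.1. □

A *forbidden path* joins two nonadjacent discrete vertices and has only continuous inner vertices.

**COROLLARY 5.2.** *If $\mathcal G$ has no forbidden path, the estimate is algebraic and the arity is 0. Otherwise the arity is at least 4 in the homogeneous case and at least 6 in the heterogeneous case.*

**PROOF.** Suppose there is no forbidden path. Then each connected component of $\mathcal G_\Gamma$ has a complete discrete boundary, and its blocks of $h$ and $K$ depend only on that boundary. Hence every $Q_m$ vanishes. By (3.1), the estimate is determined by the moment equations and the equations $U_m=1$. It is therefore semialgebraic and, being analytic, algebraic.

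In the other case, a shortest forbidden path is an induced forbidden tree. □

A marked graph is decomposable exactly when it is triangulated and has no forbidden path [Leimer (1989)]. Among triangulated graphs, then, admitting all analytic functions of three variables adds no model to the class fitted explicitly by Lauritzen and Wermuth.

**PROPOSITION 5.3.** *For a marked forest the arity equals the maximum of $D(\mathcal H)$ over its forbidden subtrees, and is 0 if there are none.*

**PROOF.** Only the upper bound remains. For a forbidden tree, the estimate is equivariant under changes of location and scale of each continuous variable. Standardizing is an algebraic operation and leaves $D(\mathcal H)$ statistics, of which the estimate is an analytic function.

In a general forest, remove continuous vertices of degree at most one until none remain. Cutting what is left at its discrete vertices produces forbidden trees, edges between discrete vertices, and isolated discrete vertices. Fit each piece to its own statistics, using the observed table for the discrete pieces. Glue the fits by conditional independence given the shared discrete vertices, whose fitted margins agree.

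Then restore the removed vertices in reverse order. Give each the normal regression on its neighbour that matches the observed moments, or a normal marginal if it was isolated. For a discrete neighbour, the variances are separate or pooled according to the case.

The resulting distribution belongs to the model and has mean $s$, so it is the estimate. Its characteristics are rational functions of $s$ and of the fits for the forbidden trees. □

Some values are listed below.

| Graph | Homogeneous | Heterogeneous |
|---|---|---|
| $I_1-Y-I_2$, with $r$ and $r'$ levels | $2(r+r'-2)$ | $3(r+r'-2)$ |
| Path with binary ends and $q\ge1$ continuous inner vertices | $q+3$ | $q+5$ |
| Star with continuous centre and $n\ge2$ binary leaves | $2n$ | $3n$ |
| Two separate complete graphs on $n$ binary vertices each, all joined to one continuous vertex | $4(2^n-1)$ | $6(2^n-1)$ |

The last model is the first with $r=r'=2^n$. It shows that the arity can be exponential in the number of variables of a triangulated graph. The second line and Corollary 5.2 show that the arities of homogeneous models are exactly $0,4,5,6,\dots$.

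**REMARK 5.4.** The lower bounds also hold for the maximized average log likelihood, regarded as a single function of $s$. Its gradient is the estimate of the canonical parameters, from which $\hat z$ follows by algebraic operations and exponentials.

For general graphs with cycles and a forbidden path we have proved only the lower bound of Proposition 5.1. The exact arity in that case is left open.

## APPENDIX

**Proof of Proposition 3.1.** All derivations are $\mathbb C$-linear. We use the following result of Rosenlicht (1976, Proposition 4); see also Ax (1971).

*Let $X_1,\dots,X_n\ne0$ and $X_0$ belong to a field containing $\mathbb C$, and let $\beta_1,\dots,\beta_n\in\mathbb C$ be linearly independent over $\mathbb Q$. If $\sum_{l\ge1}\beta_l\,\vartheta X_l/X_l=\vartheta X_0$ for every derivation $\vartheta$ of the field, then all the $X_l$ belong to $\mathbb C$.*

The next lemma is the standard way of applying it.

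**LEMMA A.1.** *Let $\mathbb F$ be the field of meromorphic functions on a polydisc, with coordinate derivations $\partial_j$. For finitely many pairs $U_a\neq0$, $Q_a$ in $\mathbb F$, put*
$$\omega_a(\vartheta)=\frac{\vartheta U_a}{2U_a}-\vartheta Q_a,$$
*and suppose that all $\omega_a(\partial_j)$ are constant. If a vector $(b_a)$ over $\mathbb F$ satisfies $\sum b_a\omega_a(\vartheta)=0$ for all derivations $\vartheta$, then it is an $\mathbb F$-linear combination of integer vectors $(n_a)$ for which $\prod U_a^{n_a}$ is constant.*

**PROOF.** Direct calculation gives $\partial_j\{\omega_a(\vartheta)\}=\omega_a([\partial_j,\vartheta])$. The space of relations $(b_a)$ is therefore stable under each $\partial_j$, and its reduced echelon basis has constant entries. Write a vector of this basis as $\sum_l\beta_ln^{(l)}$, with integer vectors $n^{(l)}$ and rationally independent $\beta_l$. Rosenlicht's result shows that each $\prod_aU_a^{n_a^{(l)}}$ is constant. □

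Suppose a $k$-formula for $\hat z$ is given. Extend its functions to a small complex polydisc, again called $\Omega$, and let $\mathbb K$ be the field of meromorphic functions on $\Omega$. Extend $z(s,c)$ to $\Omega\times\Omega'$, where $\Omega'$ is a small polydisc about 0 in $T\otimes\mathbb C$.

Fix an integer basis $(m_a)$ of all contrasts, and define $\omega_a$ from $U_{m_a}$ and $Q_{m_a}$. Take affine coordinates on the set of all $z=(p,h,K)$ with $\sum p(i)=1$ and $h,K$ admissible. On the open subset where $p>0$ and $K$ is positive definite, the map
$$z\mapsto\bigl(s,(\tfrac12\log U_{m_a}-Q_{m_a})_a\bigr)$$
has an analytic inverse by Section 3. Its Jacobian $J(z)$ is thus invertible. Both $s$ and $J$ are rational in $z$, so for every derivation the chain rule gives
$$\vartheta z=J(z)^{-1}\bigl(\vartheta s,(\omega_a(\vartheta))_a\bigr). \tag{A.1}$$
In particular, the partial derivatives of $z(s,c)$ are rational functions of $z$.

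Consider fields $L$ with $\mathbb C(s)\subseteq L\subseteq\mathbb K$ that are stable under the $\partial/\partial s_j$. Call $L$ *free* if restriction to $c=0$ is injective on the ring $L[z]$ of functions of $(s,c)$. In that case restriction extends to an isomorphism $L(z)\to L(\hat z)$ that fixes $L$ and commutes with the $\partial/\partial s_j$.

**LEMMA A.2.** *The field $\mathbb C(s)$ is free.*

**PROOF.** Work in $\mathbb K$, with $z=\hat z$, so that $\omega_a(\partial/\partial s_j)=0$. Evaluation at the $\partial/\partial s_j$ shows that a linear relation among the functionals $\vartheta\mapsto\vartheta s_j$ and $\omega_a$ involves only the $\omega_a$.

By Lemma A.1, such a relation lies in the span of the integer contrasts $m$ for which $U_m(\hat z)$ is constant. For these, $Q_m(\cdot,0)$ is constant by (3.1), and hence zero, since $h=0$ occurs in the model. By hypothesis they annihilate $T$.

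For each $e\in T$ there is consequently a derivation with $\vartheta s=0$ and $\omega_a(\vartheta)=m_a(e)$ for all $a$. By (A.1), it acts on rational functions of $\hat z$ through the same rational vector field as $\partial_e$ acts on rational functions of $z$. If an element of $\mathbb C(s)[z]$ vanishes at $c=0$, repeated application of $\vartheta$ shows that all its derivatives $\partial_e^n$ vanish there. Since $e$ is arbitrary, the element is zero. □

A field containing $\hat z$ is not free, because $T\cap\mathcal A=0$ and $T\neq0$ make $z-\hat z$ nonzero. So freeness is lost at some step of the formula.

**LEMMA A.3.** *There are a holomorphic map $u$ on $\Omega$ with at most $k$ components, and a function $\varphi\in\mathbb K(z)$ that depends on $c$, such that*
$$X\partial_e\varphi=0\quad\text{for all }e\in T\text{ and all vector fields $X$ in $s$ with }Xu=0. \tag{A.2}$$

**PROOF.** Starting from $\mathbb C(s)$, adjoin the functions of the formula in order. With $F(u)$ adjoin also all partial derivatives of $F$ evaluated at $u$. Every field so obtained is stable under the $\partial/\partial s_j$. Let $L\subset L'$ be the first step at which freeness is lost.

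*Algebraic steps preserve freeness.* Here $L'[z]$ is integral over $L[z]$. A nonzero element satisfies a monic equation over $L[z]$ with nonzero constant term. If the element vanished at $c=0$, so would that term.

*Suppose that $L'=L(y)$, with all $\partial y/\partial s_j\in L$.* Loss of freeness makes $y$ algebraic over $L(\hat z)$. Differentiating its minimal equation $y^n+ay^{n-1}+\dots=0$ shows that $ny+a$ is constant. Thus $y$ is the restriction of some $\varphi\in L(z)$, and $\partial\varphi/\partial s_j=\partial y/\partial s_j$ by freeness of $L$. So (A.2) holds with $u$ empty. If $\varphi$ did not depend on $c$, it would equal $y$, and $L'[z]\subseteq L(z)$ would make $L'$ free.

*Suppose that the step adjoins $F(u)$ and its derivatives.* Let $\mathcal D$ be the set of vector fields in $s$ with coefficients in $L$ that annihilate $u$. It spans the kernel of $du$ at generic points. Call a function *invariant* if $\mathcal D$ annihilates it; the adjoined functions are invariant. Let $B$ be the field of invariants in $L(z)$. Any element of $B$ that depends on $c$ can serve as $\varphi$. We assume there is none and show that $L'$ is free.

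Under this assumption $B\subseteq\mathbb K$, and $B$ is also the field of invariants in $L(\hat z)$. The field $L(\hat z)$ and the invariants in $\mathbb K$ are linearly disjoint over $B$. To see this, take a shortest $L(\hat z)$-linear relation among invariants, make one coefficient 1, and apply $\mathcal D$.

After clearing a denominator, any element of $L'[z]$ can be written as $\sum a_l\psi_l$, with $a_l\in\mathbb K$ invariant and with $\psi_l\in L(z)$ linearly independent over $B$. The restrictions of the $\psi_l$ to $c=0$ are again independent over $B$, and hence over the invariants in $\mathbb K$. If the element vanishes at $c=0$, all $a_l$ are therefore zero. So $L'$ is free, a contradiction. □

With $u$ as in Lemma A.3, let $\Lambda$ be the space of contrasts $m$ for which $Q_m$ satisfies (A.2).

**LEMMA A.4.** *If $\varphi\in\mathbb K(z)$ satisfies (A.2), and $\partial_e\varphi\neq0$ for a given $e\in T$, then $m(e)\ne0$ for some $m\in\Lambda$.*

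**PROOF.** Near a generic point choose product coordinates $s=(\upsilon,\tau)$ in which the fibres of $u$ are the sets $\upsilon=\text{const}$. Shrink the neighbourhood so that, for each $s$ in it, $\varphi(s,\cdot)$ is a well-defined rational function of $z(s,\cdot)$ and $\partial_e\varphi(s,\cdot)\not\equiv0$.

Fix $s=(\upsilon,\tau)$ and $s'=(\upsilon,\tau')$, and work in the field of meromorphic functions of $c\in\Omega'$. A prime denotes evaluation at $s'$. By (A.1) there are elements $b_a,b_a'$ such that, for every derivation,
$$\vartheta\varphi=\sum b_a\omega_a(\vartheta),\qquad \vartheta\varphi'=\sum b'_a\omega'_a(\vartheta).$$
Taking $\vartheta=\partial_e$ gives $\sum b_am_a(e)\ne0$. By (A.2), $\varphi-\varphi'$ is constant in $c$, so $\sum b_a\omega_a-\sum b'_a\omega'_a=0$.

Lemma A.1 applies to the combined family, by (3.1). It yields integer contrasts $m,\tilde m$ with $m(e)\neq0$ such that
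$$U_m(s,c)/U_{\tilde m}(s',c)\quad\text{is independent of }c. \tag{A.3}$$

For fixed $m,\tilde m$, condition (A.3) defines an analytic set of triples $(\upsilon,\tau,\tau')$. Countably many such sets cover a polydisc, so one pair $m,\tilde m$ with $m(e)\ne0$ serves for all triples. Applying (A.3) to $(s,s')$ and to $(s',s')$ shows that $U_m(s,c)/U_m(s',c)$ is independent of $c$. By (3.1), $m\in\Lambda$. □

Property (a) follows from Lemmas A.3 and A.4.

For (b), let $m\in\Lambda$ and let $e\in T$ be annihilated by $\Lambda$. The function $\partial_eQ_m$ is rational in $z$ and satisfies (A.2). Lemma A.4 gives $\partial_e^2Q_m=0$, and this extends to $S\times T$ by analyticity.

For (c), consider the gradients with respect to $s$ of the functions $\partial_eQ_m(s,c)$, where $m\in\Lambda$, $e\in T$ and $c\in\Omega'$. At generic $s\in\Omega$ they all lie in the span of the gradients of the components of $u$. Hence every minor of order $k+1$ formed from them vanishes. These minors are real analytic on the connected set $S\times T^{k+1}$, so they vanish there too. At each $s\in S$, the gradients with $c\in T$ thus span a space of dimension at most $k$, and its annihilator is the subspace described in (c). □

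## REFERENCES

AMÉNDOLA, C., DRTON, M. and STURMFELS, B. (2016). Maximum likelihood estimates for Gaussian mixtures are transcendental. *Lecture Notes in Comput. Sci.* **9582** 579–590.

AX, J. (1971). On Schanuel's conjectures. *Ann. of Math.* **93** 252–268.

BARNDORFF-NIELSEN, O. (1978). *Information and Exponential Families in Statistical Theory.* Wiley, New York.

FRYDENBERG, M. and LAURITZEN, S. L. (1989). Decomposition of maximum likelihood in mixed graphical interaction models. *Biometrika* **76** 539–555.

GEIGER, D., MEEK, C. and STURMFELS, B. (2006). On the toric algebra of graphical models. *Ann. Statist.* **34** 1463–1492.

KOLMOGOROV, A. N. (1957). On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* **114** 953–956.

LAURITZEN, S. L. and WERMUTH, N. (1989). Graphical models for associations between variables, some of which are qualitative and some quantitative. *Ann. Statist.* **17** 31–57.

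LEIMER, H.-G. (1989). Triangulated graphs with marked vertices. *Ann. Discrete Math.* **41** 311–324.

METYA, N. (2026). Maximum likelihood degrees via one-edge chordal completion. arXiv:2610.19669.

OSTROWSKI, A. (1920). Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* **8** 241–298.

ROSENLICHT, M. (1969). On the explicit solvability of certain transcendental equations. *Inst. Hautes Études Sci. Publ. Math.* **36** 15–22.

ROSENLICHT, M. (1976). On Liouville's theory of elementary functions. *Pacific J. Math.* **65** 485–492.

STURMFELS, B. and UHLER, C. (2010). Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry. *Ann. Inst. Statist. Math.* **62** 603–638.
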